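# Closedness tests in stable robust duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a convexity and a biconjugacy assumption, Dinh, Goberna, López and Volle characterized stable strong robust duality, for non-affine objectives, by the weak\* closedness of certain sets $D^\varepsilon(x)$ for all $\varepsilon>0$ and all $x$. Under the same assumptions, we determine exactly which subcollections of these conditions suffice. Two suitable points $x$, or one small $\varepsilon$, are enough, but in a Banach space countably many conditions never are. We then find how small a duality gap $N$ conditions can guarantee in $\mathbb R^n$. The optimal rate is $1/N$ in general, on sets of perturbations with bounded Fenchel–Young gap. It is $N^{-n/(n-1)}$, up to logarithmic factors, when $n\ge2$ and the conjugate of the objective is Lipschitz on its domain, a polytope. It is $N^{-2}$ for piecewise linear-quadratic objectives and bounded sets of perturbations. These three lower bounds hold already without uncertainty, and carry over to Fenchel duality in $\mathbb R^{n+1}$.

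**Key words** Stable strong robust duality - Closedness conditions - Duality gap - Lower bounds - Fenchel duality

## 1 Introduction

Closedness of sets built from $\varepsilon$-subdifferentials is a well-established source of duality theorems. Bertsekas [1] used it in extended monotropic programming, and his theorem was revised and carried to locally convex spaces in [4]. A weaker condition, equivalent to stable zero duality gap for sums, was found in [3], and approximate duality was characterized in [2]. For uncertain problems, Dinh, Goberna, López and Volle obtained $\varepsilon$-subdifferential characterizations in [6] and closedness criteria in [7]. The closedness conditions of [1], [4] and [7] are imposed at every feasible point and for every $\varepsilon>0$. We ask how many of them are needed. We know of no earlier lower bound on this question.

We use the model of [6], [7]. The decision space $X$ and the parameter spaces $Y_u$, $u\in U$, are Hausdorff locally convex spaces, and $F_u:X\times Y_u\to\mathbb R\cup\{+\infty\}$ are perturbation functions. Put
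$$p:=\sup_{u\in U}F_u(\cdot,0_u),\qquad q:=\inf_{u\in U,\ y_u^*\in Y_u^*}F_u^*(\cdot,y_u^*).$$
For $x^*\in X^*$, the robust problem and its optimistic dual are
$$(\mathrm{RP})_{x^*}:\ \inf_{x\in X}\{p(x)-\langle x^*,x\rangle\},\qquad (\mathrm{ODP})_{x^*}:\ \sup_{u,\,y_u^*}-F_u^*(x^*,y_u^*),$$
with values $-p^*(x^*)$ and $-q(x^*)$. *Stable robust duality* means $q=p^*$. *Stable strong robust duality* also requires dual attainment for every $x^*$.

We call the family *admissible* for $p$ if
$$\operatorname{dom}p\ne\emptyset,\qquad q\text{ is convex},\qquad p=\sup_{u\in U}F_u^{**}(\cdot,0_u).\tag{1.1}$$
By [7, Lemma 3.2], the sets studied in that paper can be written as
$$D^\varepsilon(x)=\{x^*:\ F_u^*(x^*,y_u^*)-\langle x^*,x\rangle+p(x)\le\varepsilon\ \text{ for some }u,\ y_u^*\}.\tag{1.2}$$
A *test* is a pair $(\varepsilon,x)$ with $\varepsilon>0$ and $x\in\operatorname{dom}p$. A family *passes* it if $D^\varepsilon(x)$ is $w^*$-closed. An admissible family that passes all tests has stable robust duality [7, Corollary 3.2]. If $p$ is not affine on its domain, passing all tests is equivalent to stable strong robust duality [7, Theorem 3.3].

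We show how far these two results can be improved when the tests may be chosen with full knowledge of $p$.

- A set of tests guarantees stable strong robust duality for all admissible families if and only if the points $(x,p(x)-\varepsilon)$ meet the graph of every maximal continuous affine minorant of $p$. In a Banach space no countable set does so.
- In $\mathbb R^n$, among all admissible families passing a given countable set of tests, one deterministic problem has the largest duality gap at every $x^*$ simultaneously.
- The best gap that $N$ tests can guarantee in $\mathbb R^n$ decays at the three rates stated in the abstract. Each rate is shown to be optimal by one objective that works for all $N$. For the first the constant is exact. For the second a logarithmic factor remains. For the third, the number of tests that the example needs for a given accuracy is determined to within one.

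Section 2 fixes notation and recalls the results we use. Section 3 treats stable strong robust duality. Section 4 constructs the worst deterministic problem, and Section 5 proves the bounds for finitely many tests.

## 2 Preliminaries

We write $\Gamma(X)$ for the proper lower semicontinuous (lsc) convex functions on $X$, and co and ri for the convex hull and the relative interior. The norm $|\cdot|$ is Euclidean.

Condition (1.1) gives $p=q^*$ [7, (3.1)], so we fix $p\in\Gamma(X)$ throughout. With a family we associate
$$\mathbb E:=\{(x^*,r):\ F_u^*(x^*,y_u^*)\le r\text{ for some }u,\ y_u^*\}\subset\operatorname{epi}p^*.$$
Then $q(x^*)=\inf\{r:(x^*,r)\in\mathbb E\}$. Strong robust duality is automatic at $x^*\notin\operatorname{dom}p^*$. At $x^*\in\operatorname{dom}p^*$ it means that $(x^*,p^*(x^*))\in\mathbb E$.

The Fenchel–Young gap is
$$\gamma(x,x^*):=p(x)+p^*(x^*)-\langle x^*,x\rangle,\qquad x\in\operatorname{dom}p,\quad x^*\in\operatorname{dom}p^*.$$
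In each variable separately it is convex and lsc, hence continuous along segments of its domain, and it has infimum $0$.

A test $t=(\varepsilon,x)$ defines the affine function $\ell_t:=\langle\cdot,x\rangle-p(x)+\varepsilon$, and
$$\ell_t-p^*=\varepsilon-\gamma(x,\cdot)\quad\text{on }\operatorname{dom}p^*.\tag{2.1}$$
For a set $T$ of tests, put
$$Z_T:=\{x^*:\ p^*(x^*)=\ell_t(x^*)\text{ for some }t\in T\},$$
$$m_T(x^*):=\inf\{\ell_t(x^*):\ t\in T,\ p^*(x^*)\le\ell_t(x^*)\},$$
where $\inf\emptyset=+\infty$.

**Lemma 2.1** *An admissible family passes the test $t$ if and only if $(x^*,\ell_t(x^*))\in\mathbb E$ whenever $p^*(x^*)\le\ell_t(x^*)$. If it passes every test in $T$, then $q\le m_T$ and strong robust duality holds on $Z_T$.*

*Proof.* By [7, Proposition 3.3], under (1.1) the $w^*$-closure of $D^\varepsilon(x)$ is $\partial^\varepsilon p(x)=[p^*\le\ell_t]$. By (1.2), $D^\varepsilon(x)=\{x^*:(x^*,\ell_t(x^*))\in\mathbb E\}$. This proves the first assertion, and the second follows from it. ∎

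We also need a polynomial version of Bang's plank theorem, due to Glazyrin, Karasev and Polyanskii.

**Theorem 2.1 (Polynomial plank theorem)** [9] *For every real polynomial of degree $d\ge1$ on $\mathbb R^k$, the closed unit ball contains a point at distance at least $1/d$ from its zero set.*

## 3 Tests for stable strong robust duality

The sufficiency half of the next theorem isolates the argument used in [7, Theorem 3.3]. The necessity half shows that no other argument can use fewer tests.

**Theorem 3.1 (Sufficient sets of tests)** *For $p\in\Gamma(X)$ and a set $T$ of tests, the following are equivalent:*

(i) *every admissible family that passes $T$ has stable strong robust duality,*

(ii) *for each $x^*\in\operatorname{dom}p^*$ there is $(\varepsilon,x)\in T$ with $\gamma(x,x^*)=\varepsilon$, that is, $Z_T=\operatorname{dom}p^*$.*

*Proof.* [(ii) ⟹ (i)] This is contained in Lemma 2.1.

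[(i) ⟹ (ii)] Let
$$U:=\{(x^*,r):r>p^*(x^*)\}\cup\{(x^*,p^*(x^*)):x^*\in Z_T\}.$$
For $u=(x^*,r)\in U$ take $Y_u=\{0\}$ and $F_u(x,0)=\langle x^*,x\rangle-r$. Then $\mathbb E=U$, $q=p^*$, $F_u^{**}=F_u$ and $\sup_uF_u(\cdot,0)=p^{**}=p$. So the family is admissible, and it passes $T$ by Lemma 2.1. Within $\operatorname{dom}p^*$, it has strong robust duality exactly on $Z_T$. ∎

We call such a set $T$ *sufficient*.

**Corollary 3.1** *Suppose that $p$ is not affine on some segment of its domain, and choose $x_0,x_1\in\operatorname{dom}p$ with*
$$d:=\tfrac12p(x_0)+\tfrac12p(x_1)-p\left(\tfrac{x_0+x_1}2\right)>0.$$
*Put $\omega:=\inf_{x^*\in\operatorname{dom}p^*}\sup_{x\in\operatorname{dom}p}\gamma(x,x^*)$. Then $\omega\ge d$, and:*

(a) *the set $[d,+\infty[\,\times\{x_0,x_1\}$ is sufficient;*

(b) *the set of all tests at one point $x$ is sufficient if and only if $\partial p(x)=\emptyset$;*

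(c) *the set $\{\varepsilon\}\times\operatorname{dom}p$ is sufficient if $0<\varepsilon<\omega$, and is not if $\varepsilon>\omega$.*

*Proof.* For $x^*\in\operatorname{dom}p^*$,
$$\tfrac12\gamma(x_0,x^*)+\tfrac12\gamma(x_1,x^*)=\gamma\left(\tfrac{x_0+x_1}2,x^*\right)+d\ge d.$$
This gives (a) and $\omega\ge d$. Statement (b) holds because the zero set of $\gamma(x,\cdot)$ is $\partial p(x)$. For (c), the range of $\gamma(\cdot,x^*)$ is an interval with infimum $0$. It contains $\varepsilon$ for every $x^*$ if $\varepsilon<\omega$, and it misses $\varepsilon$ for some $x^*$ if $\varepsilon>\omega$. ∎

If $p$ is finite on $X$ and not affine, then $\omega=+\infty$, since a convex function bounded above on $X$ is constant. In that case any single $\varepsilon$ will do.

Thus either variable in [7, Theorem 3.3] can be restricted to a finite set. In a Banach space, however, they cannot both be restricted to countable sets.

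**Theorem 3.2 (Countably many tests never suffice)** *If $X$ is a Banach space and $p\in\Gamma(X)$, then no countable set of tests is sufficient.*

*Proof.* The graph of $p^*$ over its domain is
$$W=\operatorname{epi}p^*\setminus\bigcup_{j\ge1}\big(\operatorname{epi}p^*+(0,1/j)\big).$$
It is a nonempty $G_\delta$ subset of $X^*\times\mathbb R$ for the norm topology, hence a Baire space.

For $t=(\varepsilon,x)$, the set $W_t:=\{(x^*,r)\in W:r=\ell_t(x^*)\}$ is closed in $W$. Choose $z^*$ with $\gamma(x,z^*)<\varepsilon$. If $\gamma(x,x^*)=\varepsilon$, then $\gamma(x,\cdot)<\varepsilon$ on $]x^*,z^*]$. Since $p^*$ is continuous on $[x^*,z^*]$, the point $(x^*,p^*(x^*))$ is a limit of points of $W\setminus W_t$.

So each $W_t$ is nowhere dense, and countably many of them cannot cover $W$. Now apply Theorem 3.1. ∎

## 4 A worst deterministic problem

In this section $X=\mathbb R^n$. The description of linear images of closed convex sets as the convex $F_\sigma$ sets goes back to [5]. We prove the version we need.

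**Lemma 4.1** *Every nonempty $\sigma$-compact convex set $E\subset\mathbb R^d$ is the projection of a closed convex set $Q\subset\mathbb R^d\times\mathbb R$.*

*Proof.* Write $E=\bigcup_{j\ge1}K_j$ with $K_j$ nonempty, compact and convex. Put $\tau_j:=j(1+\max_{K_j}|\cdot|)$, and let $Q$ be the closed convex hull of $\bigcup_jK_j\times\{\tau_j\}$. Its projection contains $E$.

Conversely, let $(e,\tau)\in Q$. It is a limit of finite convex combinations $\sum_j\lambda_j^\nu(e_j^\nu,\tau_j)$ with $e_j^\nu\in K_j$. The numbers $\sum_j\lambda^\nu_j\tau_j$ are bounded by some $C$, so
$$\sum_{j>J}\lambda_j^\nu(1+|e_j^\nu|)\le C/J\qquad\text{for all }J,\ \nu.$$
A diagonal extraction therefore gives $e=\sum_j\lambda_je_j$ with $e_j\in K_j$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$.

If $e$ were not in $\operatorname{co}\{e_j:\lambda_j>0\}$, proper separation would give a linear form $\varphi$ with $\varphi(e_j)\ge\varphi(e)$ for all these $j$, strictly for at least one. This contradicts $e=\sum_j\lambda_je_j$. Hence $e\in E$. ∎

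For a set $T$ of tests, define
$$q_T(y):=\begin{cases}p^*(y),&y\in\operatorname{ri}\operatorname{dom}p^*,\\ (\operatorname{co}m_T)(y),&\text{otherwise},\end{cases}$$
where $\operatorname{co}m_T$ is the greatest convex minorant of $m_T$.

**Theorem 4.1 (The largest possible gap)** *Let $p\in\Gamma(\mathbb R^n)$ and let $T$ be at most countable.*

(a) *Every admissible family that passes $T$ satisfies $q\le q_T$.*

(b) *There is $F_T\in\Gamma(\mathbb R^n\times\mathbb R)$ such that the one-member family $\{F_T\}$ is admissible for $p$, passes $T$, and has $q=q_T$.*

*Proof.* (a) The function $q$ is proper and convex, with closure $q^{**}=p^*$. So $q=p^*$ on $\operatorname{ri}\operatorname{dom}p^*$ [10, Theorem 7.4 and Corollary 7.4.1]. Lemma 2.1 and convexity give $q\le\operatorname{co}m_T$.

(b) Put $A:=\operatorname{epi}p^*$ and
$$S:=\bigcup_{t\in T}\{(y,r):p^*(y)\le\ell_t(y)\le r\},\qquad E:=\operatorname{ri}A\cup\operatorname{co}S.$$
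Recall that $\operatorname{ri}A=\{(y,r):y\in\operatorname{ri}\operatorname{dom}p^*,\ r>p^*(y)\}$. The set $E$ is convex, because an open segment joining a point of $\operatorname{ri}A$ to a point of $A$ lies in $\operatorname{ri}A$. It is also $\sigma$-compact, dense in $A$, and stable under increasing $r$. Moreover $\inf\{r:(y,r)\in E\}=q_T(y)$.

Take $Q$ from Lemma 4.1 and set
$$H(y,\tau):=\inf\{r:(y,r,\tau)\in Q\}.$$
On $Q$ we have $r\ge p^*(y)$, so $r$ is bounded below when $y$ is bounded. As $Q$ is closed and convex, $H$ is proper, lsc and convex, and the infimum is attained when finite.

Let $F_T:=H^*$. Then $F_T^*=H$, so $\mathbb E=E$ and $q=q_T$, which is convex. By the density of $E$ in $A$,
$$F_T(x,0)=\sup_{(y,r)\in E}\{\langle y,x\rangle-r\}=p(x).$$
Thus $\{F_T\}$ is admissible. It passes $T$ because $S\subset\mathbb E$. ∎

For smooth objectives, Theorem 3.2 now takes a stronger form that involves no uncertainty.

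**Corollary 4.1** *Let $p:\mathbb R^n\to\mathbb R$ be convex, differentiable and not affine, and let $T$ be countable. Then $F_T$ passes $T$, but its dual problem has no optimal solution for almost every $y\in\operatorname{dom}p^*$, with respect to Lebesgue measure on the affine hull of $\operatorname{dom}p^*$.*

*Proof.* Let $y\in\operatorname{ri}\operatorname{dom}p^*$ and $x\in\partial p^*(y)$. The function $\gamma(x,\cdot)$ vanishes only at $\nabla p(x)=y$. Hence $(y,p^*(y))$ is an extreme point of $A$. It belongs to $E$ only if it belongs to $S$, that is, only if $y\in Z_T$. Since $q_T(y)=p^*(y)$, dual attainment at $y$ forces $y\in Z_T$.

Finally, $Z_T$ is a null set. Indeed, for each test $(\varepsilon,x)$ we have $\varepsilon>\inf\gamma(x,\cdot)$, so $[\gamma(x,\cdot)=\varepsilon]$ lies in the relative boundary of the convex set $[\gamma(x,\cdot)\le\varepsilon]$. ∎

**Remark 4.1 (Fenchel duality)** On $\mathbb R^{n+1}$, let $f:=F_T$ and let $g$ be the indicator function of $\mathbb R^n\times\{0\}$. Then $(f+g)^*(y,\tau)=p^*(y)$ and $(f^*\Box g^*)(y,\tau)=q_T(y)$. The infimal convolution is exact precisely when the dual problem of $F_T$ is solvable. At $z=(x,0)$ with $x\in\operatorname{dom}p$, every $\varepsilon$-subdifferential of $g$ equals $\{0\}\times\mathbb R$. Hence
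$$\bigcup_{\substack{\varepsilon_1+\varepsilon_2=\varepsilon\\ \varepsilon_1,\varepsilon_2\ge0}}\big[\partial^{\varepsilon_1}f(z)+\partial^{\varepsilon_2}g(z)\big]=\partial^\varepsilon f(z)+\partial^\varepsilon g(z)=D^\varepsilon(x)\times\mathbb R.$$
So Corollary 4.1 and all the lower bounds below apply to both closedness criteria of [7, Proposition 4.1], one of which is the Bertsekas constraint qualification.

## 5 The gap left by finitely many tests

For nonempty $K\subset\operatorname{dom}p^*$, the best guarantee obtainable from $N$ tests is
$$G_N(p,K):=\inf_{|T|=N}\ \sup_{\substack{\text{admissible families}\\ \text{passing }T}}\ \sup_{K}\,(q-p^*).$$
We write $G_N(p)$ when $K=\operatorname{dom}p^*$. In $\mathbb R^n$, Theorem 4.1 gives
$$G_N(p,K)=\inf_{|T|=N}\sup_K\,(q_T-p^*).$$
All our lower bounds use the following observation.

**Lemma 5.1** *Let $\Phi$ be a proper face of $\operatorname{dom}p^*\subset\mathbb R^n$. If an affine function $a$ satisfies $a\le m_T$ on $\Phi$, then $a\le q_T$ on $\Phi$.*

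*Proof.* The face misses $\operatorname{ri}\operatorname{dom}p^*$, so $q_T=\operatorname{co}m_T$ on $\Phi$. We have $\operatorname{dom}m_T\subset\operatorname{dom}p^*$. Hence a convex combination of points of $\operatorname{dom}m_T$ that lies in $\Phi$ gives positive weight only to points of $\Phi$. ∎

**Theorem 5.1 (General objectives)**

(a) *Let $p\in\Gamma(X)$, $x_0\in\operatorname{dom}p$ and $L>0$. If $\gamma(x_0,\cdot)\le L$ on $K$, then $G_N(p,K)\le L/N$.*

(b) *The Lipschitz convex function*
$$p(x_1,x_2):=\sup_{0<s\le1}\{sx_1+s^2x_2-\sin^2(1/s)\}$$
*satisfies $\gamma(0,\cdot)\le1$ on $\operatorname{dom}p^*$, and $G_N(p)=1/N$ for every $N\ge1$.*

*Proof.* (a) Use the tests $(jL/N,x_0)$, $1\le j\le N$. Given $x^*\in K$, take the least such $j$ with $\gamma(x_0,x^*)\le jL/N$. By Lemma 2.1 and (2.1),
$$q(x^*)-p^*(x^*)\le jL/N-\gamma(x_0,x^*)\le L/N.$$

(b) Let $B$ be the closure of $\{(s,s^2,\sin^2(1/s)):0<s\le1\}$. It is compact, so $\operatorname{epi}p^*=\operatorname{co}B+\mathbb R_+(0,0,1)$. Thus $\operatorname{dom}p^*$ is the convex hull of the points $y_s:=(s,s^2)$, $0\le s\le1$, and $0\le p^*\le1$ on it. Each $y_s$ is an extreme point of this domain, so $p^*(y_s)=\sin^2(1/s)$ for $s>0$. As $p(0)=0$, we have $\gamma(0,\cdot)=p^*$, and (a) gives $G_N(p)\le1/N$.

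Let $|T|=N$ and put $c_t:=\ell_t(0)$. There is $b\in[0,1[$ such that no $c_t$ lies in $]b,b+1/N[$. Indeed, if all $c_t<1$, take $b=\max\{0,\max_tc_t\}$. Otherwise at most $N-1$ of the $c_t$ lie in $]0,1[$, and one of the intervals $]j/N,(j+1)/N[$, $0\le j<N$, contains none.

Fix $\eta\in\,]0,1-b[$, and choose $s_i\to0$ with $\sin^2(1/s_i)=b+\eta$. Then $\ell_t(y_{s_i})\to c_t$. For large $i$, each $t\in T$ therefore satisfies
$$\ell_t(y_{s_i})<b+\eta=p^*(y_{s_i})\qquad\text{or}\qquad\ell_t(y_{s_i})>b+1/N-\eta.$$
Hence $m_T(y_{s_i})\ge p^*(y_{s_i})+1/N-2\eta$. Apply Lemma 5.1 to the face $\{y_{s_i}\}$ and let $\eta\to0$. ∎

The proof of (a) shows that the tests $(\varepsilon,x_0)$, with $x_0$ fixed and $\varepsilon$ rational, already imply $q=p^*$. So [7, Corollary 3.2] needs only countably many tests. By (b), finitely many do not suffice in general.

A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. This class covers convex quadratic programs.

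**Theorem 5.2 (Piecewise linear-quadratic objectives)**

(a) *If $p\in\Gamma(\mathbb R^n)$ is piecewise linear-quadratic and $K\subset\operatorname{dom}p^*$ is bounded, then $G_N(p,K)=O(N^{-2})$ as $N\to\infty$.*

(b) *Let $k\ge1$ and $R>0$. On $\mathbb R^k\times\mathbb R$, let $p(x,\tau):=\frac12|x|^2$ if $\tau\le0$, and $+\infty$ otherwise. Let $K$ be the set of points of $\operatorname{dom}p^*$ of norm at most $R$. Then, for every $N\ge1$,*
$$\frac{R^2}{8N^2}\le G_N(p,K)\le\frac{R^2}{8(N-\frac12)^2}.$$

*Proof.* (a) The conjugate $p^*$ is also piecewise linear-quadratic [11, Theorem 11.14]. Cover $K$ by finitely many polytopes in $\operatorname{dom}p^*$ on each of which $p^*$ is quadratic. Let $\mathcal P$ be the finite collection of these polytopes and their nonempty faces.

Fix $x_0\in\operatorname{dom}p$, put $\varphi:=\gamma(x_0,\cdot)$, and let $L>0$ bound $\varphi$ on these polytopes. For an integer $M\ge1$, put $h:=\sqrt L/M$ and $\mu_P:=\min_P\varphi$. Use the tests
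$$(\mu_P+j^2h^2,\ x_0),\qquad P\in\mathcal P,\quad1\le j\le M.$$
There are at most $M|\mathcal P|$ of them. It suffices to show that a passing admissible family satisfies
$$q-p^*\le(1+\dim P)h^2\quad\text{on each }P\in\mathcal P.$$

We use induction on $\dim P$. Let $y\in P$. If $\varphi(y)\le\mu_P+h^2$, the test with $j=1$ bounds the gap at $y$ by $h^2$. This covers the case $\dim P=0$.

Otherwise, let $z$ minimize $\varphi$ on $P$ and put $y_s:=z+s(y-z)$. Let $\bar s\ge1$ be the largest $s$ with $y_s\in P$, so that $y_{\bar s}$ lies in a proper face of $P$. On $[0,\bar s]$,
$$\varphi(y_s)-\mu_P=\alpha s+\beta s^2=:\theta(s)^2,\qquad\alpha,\beta,\theta(s)\ge0.$$
The function $\theta$ is strictly increasing. Also $\theta'\ge\sqrt\beta$ for $s>0$, because $(\alpha+2\beta s)^2\ge4\beta(\alpha s+\beta s^2)$.

Choose $j$ with $1\le j<M$ and $jh<\theta(1)\le(j+1)h$. Let $[s_1,s_2]$ be the set of $s\in[0,\bar s]$ with $jh\le\theta(s)\le(j+1)h$. Then $y_{s_1}\in Z_T$, while $y_{s_2}$ lies in $Z_T$ or in a proper face of $P$. So the gap at both endpoints is at most $(\dim P)h^2$. Between them, the chord of $p^*$ exceeds $p^*$ by at most $\beta(s_2-s_1)^2/4\le h^2/4$. Convexity of $q$ completes the induction.

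(b) Here $p^*(y,s)=\frac12|y|^2$ for $s\ge0$, and $+\infty$ otherwise. A gap can occur only on the face $\Phi=\mathbb R^k\times\{0\}$. For a test $t=(\varepsilon,(x,\tau))$,
$$\ell_t(y,0)-\tfrac12|y|^2=\varepsilon-\tfrac12|y-x|^2.\tag{5.1}$$
This expression vanishes on a sphere $S_t$ and is nonnegative exactly on $\operatorname{co}S_t$.

For the upper bound, put $\rho:=R/(2N-1)$. Use the tests at the origin whose spheres have radii $\rho,3\rho,\dots,(2N-1)\rho$. On these spheres $q(\cdot,0)=\frac12|\cdot|^2$. Every $y$ with $|y|\le R$ lies on a segment of length $2\rho$ with both endpoints on the spheres. By convexity of $q$, the gap at $(y,0)$ is at most $\rho^2/2$.

For the lower bound, let $|T|=N$. The union of the spheres $S_t$ is the zero set of a polynomial of degree $2N$. By Theorem 2.1 there is $c$ with $|c|\le R$ at distance at least $\rho:=R/(2N)$ from all of them. The function
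$$a(y):=\tfrac12|y|^2+\tfrac12\big(\rho^2-|y-c|^2\big)\tag{5.2}$$
is affine. On $S_t$ we have $a\le\frac12|\cdot|^2=\ell_t(\cdot,0)$, hence $a\le\ell_t(\cdot,0)$ on $\operatorname{co}S_t$. Therefore $a\le m_T(\cdot,0)$. Lemma 5.1 gives $q_T(c,0)-p^*(c,0)\ge\rho^2/2$. ∎

In (b), the least number of tests that guarantees a gap at most $\eta$ is therefore $\lceil R/\sqrt{8\eta}\,\rceil$ or the next integer, whatever the dimension.

Between these two rates lies one that depends on the dimension. Its hypothesis holds, for instance, when $p$ is the infimal convolution of a polyhedral norm with a function of $\Gamma(\mathbb R^n)$ having bounded domain. The upper bound uses a net of slopes, an idea familiar from the approximation of convex bodies by polytopes (cf. [8]).

**Theorem 5.3 (Conjugates defined on a polytope)** *Let $n\ge2$.*

(a) *If $p\in\Gamma(\mathbb R^n)$, $\operatorname{dom}p^*$ is a polytope, and $p^*$ is Lipschitz on it, then $G_N(p)=O(N^{-n/(n-1)})$ as $N\to\infty$.*

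(b) *There is such a function $p$, with $\operatorname{dom}p^*=[0,1]^n$, and a constant $c>0$ such that*
$$G_N(p)\ge c\,N^{-n/(n-1)}(\log N)^{-2n-2}\qquad\text{for all }N\ge2.$$

*Proof.* (a) Let $P:=\operatorname{dom}p^*$, and let $\Lambda$ be a Lipschitz constant of $p^*$ on $P$. If $P$ is a singleton there is no gap. Otherwise $p$ is finite and not affine. Each $z\in P$ then has $\gamma(x,z)>0$ for some $x$, so one test puts $z$ into $Z_T$.

Let $e_1,\dots,e_n$ be the unit vectors and $e_0:=0$. Let $L>0$ bound all the functions $\gamma(e_i,\cdot)$ on $P$. Given an integer $M\ge1$, form $T$ from the following $O(M)$ tests.

1. Take the tests $(jL/M,e_i)$ for $1\le j\le M$ and $0\le i\le n$.
2. Put every vertex of $P$ into $Z_T$.
3. For each proper face $\Phi$ of positive dimension, consider the ball of radius $\Lambda$ in the linear space parallel to $\Phi$. Since $\dim\Phi\le n-1$, it has an $M^{-1/(n-1)}$-net with $O(M)$ points. For each $\xi'$ in the net, put one minimizer of $p^*-\langle\xi',\cdot\rangle$ over $\Phi$ into $Z_T$.

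We first show that
$$\operatorname{diam}O\le2\sqrt n\,L/M\quad\text{for every convex set }O\subset P\setminus Z_T.\tag{5.3}$$
Each $\gamma(e_i,\cdot)$ is continuous on $O$ and avoids the values $jL/M$, $1\le j\le M$. So it oscillates by at most $L/M$ there. The difference $\gamma(e_0,y)-\gamma(e_i,y)$ is $y_i$ plus a constant, and (5.3) follows.

Now take a passing admissible family. By step 2 and convexity, $q$ is finite on $P$. Let $g_k$ be the supremum of $q-p^*$ over the proper faces of dimension at most $k$, so that $g_0=0$.

Let $\Phi$ be a proper face of dimension $k\ge1$, and let $y\in\operatorname{ri}\Phi$ satisfy $q(y)-p^*(y)>g_{k-1}$. Choose an affine function $a$, with gradient $\xi$ parallel to $\Phi$, such that $a\le q$ on $\Phi$ and $a(y)=q(y)$. The convex set
$$O:=\{z\in\Phi:\ a(z)-p^*(z)>g_{k-1}\}$$
contains $y$, and it misses both $Z_T$ and the relative boundary of $\Phi$. Thus $a-p^*$ attains its maximum over $\Phi$ in $\operatorname{ri}\Phi$, which gives $|\xi|\le\Lambda$.

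Take $\xi'$ in the net with $|\xi-\xi'|\le M^{-1/(n-1)}$, and let $z'\in Z_T$ be the corresponding minimizer. Let $b$ be the first point of $[y,z']$ outside $O$. By convexity, $p^*-\langle\xi',\cdot\rangle$ is no larger at $b$ than at $y$. Since $b\in\overline O\setminus O$, (5.3) yields
$$q(y)-p^*(y)\le a(b)-p^*(b)+\langle\xi-\xi',y-b\rangle\le g_{k-1}+2\sqrt n\,L\,M^{-n/(n-1)}.$$
Induction on $k$ bounds the gap on all proper faces by $2n^{3/2}LM^{-n/(n-1)}$. There is no gap on $\operatorname{ri}P$, so (a) follows.

(b) Put $k:=n-1$. We define $p$ through its conjugate, setting $p^*(y,s):=\psi(y)$ on $[0,1]^k\times[0,1]$ and $+\infty$ elsewhere, for a Lipschitz convex function $\psi$. We apply Lemma 5.1 to the face $[0,1]^k\times\{0\}$.

If $k=1$, take $\psi(y)=\frac12y^2$. The $N$ concave quadratics $\ell_t(y,0)-\frac12y^2$ have at most $2N$ real roots in total. Some open subinterval of $[0,1]$ of length $2\rho=1/(2N+1)$ contains none of them. Use (5.2), centred at its midpoint. As before, this affine function is at most $\ell_t(\cdot,0)$ wherever $\ell_t(y,0)\ge\frac12y^2$. So the gap is at least $\rho^2/2$, which proves the claim.

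Assume now $k\ge2$. Below, $C$ denotes constants that depend only on $k$, and $\hat y:=(y,\frac12|y|^2)\in\mathbb R^{k+1}$.

*Step 1: a volume estimate.* For every hyperplane $H\subset\mathbb R^{k+1}$ and every $w>0$,
$$\operatorname{vol}\{y\in[0,1]^k:\operatorname{dist}(\hat y,H)\le w\}\le Cw.\tag{5.4}$$
To see this, write the condition as $|\frac\alpha2|y|^2+\langle b,y\rangle+\beta|\le w$ with $\alpha^2+|b|^2=1$. If $|\alpha|\ge1/(4\sqrt k)$, each section in the variables $(y_1,y_2)$ lies in a disc or annulus of area at most $4\pi w/|\alpha|$. Otherwise $|b_i|\ge1/(2\sqrt k)$ for some $i$. The derivative in $y_i$ then has constant sign and modulus at least $1/(4\sqrt k)$ on the cube, so each section in $y_i$ has length at most $8\sqrt k\,w$. In both cases Fubini's theorem gives (5.4).

*Step 2: points with few near any hyperplane.* For $j\ge1$ put
$$\sigma_j:=\frac1{2j(j+1)},\qquad\delta_j:=\frac{\sigma_j}{2^{j+1}},\qquad w_j:=\delta_j^k,\qquad Q_j:=\frac{e_1}{j+1}+[0,\sigma_j]^k.$$
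The cube $Q_j$ lies in $[0,1]^k$, at distance at least $\sigma_{j+1}\ge\delta_j$ from the other cubes $Q_i$.

Divide $Q_j$ into $2^{jk}$ equal cubes. In each of them, choose a point uniformly from the concentric cube of side $\delta_j$, all choices being independent. Call the resulting set $V_j$. Each point of $V_j$ is at distance at least $\delta_j$ from every other point of $\bigcup_iV_i$.

Fix a hyperplane $H$. By (5.4), the expected number $\mu$ of points $v\in V_j$ with $\operatorname{dist}(\hat v,H)\le2w_j$ is at most $C\delta_j^{-k}w_j=C$. By independence, the probability that there are at least $r$ such points is at most $\mu^r/r!\le e^{e\mu-r}$.

Discretizing unit normals and offsets gives a list of at most $Cw_j^{-k-1}\le e^{Cj}$ hyperplanes with the following property. For any hyperplane, all points $\hat y$, $y\in[0,1]^k$, within $w_j$ of it are within $2w_j$ of a single member of the list. A union bound over the list provides a constant $C_0\ge1$ and, for each $j$, a choice of $V_j$ such that
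$$\#\{v\in V_j:\operatorname{dist}(\hat v,H)\le w_j\}\le C_0\,j\quad\text{for every hyperplane }H.\tag{5.5}$$
We fix these choices.

*Step 3: the objective.* Put $a_v(y):=\langle v,y\rangle-\frac12|v|^2$ and
$$\psi(y):=\sup_{j\ge1}\ \max_{v\in V_j}\left\{a_v(y)+\tfrac12\delta_j|y-v|\right\}.$$
This function is convex and $(\sqrt k+1)$-Lipschitz. We have $a_v(y)=\frac12|y|^2-\frac12|y-v|^2$. So the term indexed by $v\in V_j$ is at most $\frac12|y|^2$ whenever $|y-v|\ge\delta_j$. By the separation in Step 2, $\psi(v)=\frac12|v|^2=a_v(v)$ at every chosen point $v$.

*Step 4: the gap.* Let $|T|=N\ge2$, and let $j$ be the least positive integer with $2^{jk}>C_0\,jN$. Then $j\le C\log N$ and $2^{jk}\le CN\log N$. By (5.5), some $v\in V_j$ has $\hat v$ at distance greater than $w_j$ from the graph of every $\ell_t(\cdot,0)$, $t\in T$. Put
$$\eta:=\frac{\delta_jw_j}{3+2\sqrt k}=\frac{\delta_j^n}{3+2\sqrt k}.$$

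We claim that $m_T(\cdot,0)\ge a_v+\eta$ on $[0,1]^k$. If not, there are $y\in[0,1]^k$ and $t\in T$ with
$$a_v(y)+\tfrac12\delta_j|y-v|\le\psi(y)\le\ell_t(y,0)<a_v(y)+\eta.$$
Then $|y-v|<2\eta/\delta_j$ and $|\ell_t(y,0)-\frac12|v|^2|<\eta+\sqrt k\,|y-v|$. So the point $(y,\ell_t(y,0))$ is within $(3+2\sqrt k)\eta/\delta_j=w_j$ of $\hat v$, contrary to the choice of $v$.

Lemma 5.1 now gives $q_T(v,0)-p^*(v,0)\ge\eta$. Finally, $\delta_j\ge2^{-j}/(8j^2)$, so
$$\eta\ge C^{-1}(N\log N)^{-n/k}(\log N)^{-2n}.$$
Since $n/k\le2$, this proves (b). ∎

**Remark 5.1** For the function in Theorem 5.3(b) we have $G_N(p)=N^{-n/(n-1)+o(1)}$, so the exponent is exact. We have not determined whether some logarithmic factor is necessary there, nor the exact value of $G_N$ between the two bounds of Theorem 5.2(b).
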